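\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Coordinatewise Proof of the Layered LSH Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality Sensitive Hashing (LSH) answers a similarity query by inspecting many hash buckets. When the buckets are spread over a cluster, each inspection can cost a network call. The Layered LSH scheme of Bahmani, Goel and Shinde assigns buckets to machines with a second LSH function. They showed that, with $n$ data points, a query then reaches only $O(\sqrt{\log n})$ machines, while distant points still tend to be stored apart. Their proof controls Euclidean norms in the space of bucket labels through three applications of $\chi^2$ concentration, and it computes the collision probability of the second layer exactly. We prove both guarantees at full strength without these steps. Each follows from a crude estimate for one coordinate of the hash, multiplied over the independent coordinates. The two proofs take a paragraph each and give explicit bounds for all values of the parameters.
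\end{abstract}

\section{Introduction}
\label{sec:intro}

A similarity search index has to find, among many stored points, one that lies close to a query. If the index is split across machines, two further demands arise. A query should contact few machines, and the data should not pile up on a single one.

Bahmani, Goel and Shinde \cite{BGS} proposed Layered LSH to meet both demands in Euclidean space. Their main theorem bounds the number of machines that a query contacts. A companion theorem, their load balance guarantee, shows that distant points are unlikely to share a machine. In this paper we give a shorter and more elementary proof of the two theorems, using none of the lemmas of \cite{BGS}.

We begin with the setting and the statements to be proved, then outline the argument and list what it yields.

\subsection{Background}
\label{sec:background}

\noindent\textbf{Basic and Entropy LSH:} An LSH index \cite{IM} stores each point in a bucket, chosen so that close points often share one. In the Euclidean construction of Datar et al.\ \cite{DIIM}, the label of the bucket consists of $k$ random projections, each rounded to a grid of width $W$. Panigrahy's Entropy LSH \cite{P} saves space by keeping few tables and inspecting the buckets of $L$ random points near the query, called offsets. Here $L$ is polynomial in the number $n$ of data points.

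\medskip
\noindent\textbf{Layered LSH:} This scheme projects the bucket label onto a random line, cuts the line into bins of width $D$, and uses the bin as the machine address. The following guarantees are proved in \cite{BGS}.
\begin{itemize}
\item \emph{Network cost} (their Theorem 8). With high probability, a given query contacts $O(k/D)$ machines.
\item \emph{Load balance} (their Theorem 11). For each constant $\xi\in(0,1)$ there is a threshold $\lambda_\xi=O(W(1+D/\sqrt{k}))$ such that two points at least this far apart share a machine with probability at most $\xi+n^{-\Omega(1)}$.
\item \emph{Both together} (their Corollary 12). For $D=\Theta(\sqrt{k})$, the number of machines is $O(\sqrt{\log n})$ and the threshold is $O(W)$.
\end{itemize}
Every query contacts at least one machine, so the first bound means $O(1+k/D)$ when $D$ is unrestricted. The proof in \cite{BGS} also ends with an additive constant.

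\subsection{Overview of Our Proof}
\label{sec:overview}

Both guarantees concern a single real number, the gap $X$ between the positions of two points on the random line. The original proof reaches $X$ indirectly, by first estimating the Euclidean distance between the two bucket labels in $\R^k$.

We use instead that $X$ is a sum of $k$ independent terms, one per coordinate of the label. For a query and one of its offsets, a suitably scaled exponential moment of each term is at most $2$. That of $X$ is therefore at most $2^k$, and Markov's inequality gives the network bound. For two distant points, each coordinate contributes a large variance to $X$ except with probability $1/16$. So at least half of them do, except with probability $2^{-k}$, and this gives the load balance.

\subsection{Our Results}
\label{sec:results}

Let $r$ be the distance from a query to its offsets.
\begin{enumerate}
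\item With probability at least $1-\eta$, a query contacts at most
\[
2+\frac{2\sqrt{1+(r/W)^2}}{D}\Bigl(k+\log_2\frac{2L}{\eta}\Bigr)
\]
machines (Theorem \ref{thm:net}).
\item Two points at distance at least $16W\bigl(1+2D/(\xi\sqrt{k})\bigr)$ share a machine with probability at most $\xi+2^{-k}$ (Theorem \ref{thm:load}).
\item These bounds give the $O(\sqrt{\log n})$ guarantee (Corollary \ref{cor:both}). The same argument shows that it remains true when $k$ is much larger than $\log n$ (Remark \ref{rem:largek}).
\end{enumerate}

Section \ref{sec:prelim} fixes the notation and parameters. Section \ref{sec:dist} defines the scheme and contains all the proofs. Section \ref{sec:compare} compares them with the original ones, Section \ref{sec:related} credits earlier work, and Section \ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm. A standard Gaussian vector has independent $\mathcal{N}(0,1)$ entries.

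\medskip
\noindent\textbf{Similarity Search:} The $(c,r)$-NN problem, for $c>1$, concerns a set of $n$ points in $\R^d$. Whenever one of them is within distance $r$ of a query $q$, the index must return one within distance $cr$. As in \cite{BGS}, distances are scaled so that $r=1/c$.

\medskip
\noindent\textbf{Basic LSH:} The bucket of $v\in\R^d$ is $H(v)=(H_1(v),\dots,H_k(v))$, where
\[
H_t(v)=\Bigl\lfloor\frac{a_t\cdot v+b_t}{W}\Bigr\rfloor .
\]
Each $a_t\in\R^d$ is a standard Gaussian vector, each $b_t$ is uniform on $[0,W]$, and all of them are independent. Let $p_2\in(0,1)$ be the probability that $H_t$ agrees on two points at distance $cr=1$. It depends only on $W$.

\medskip
\noindent\textbf{Entropy LSH:} A query $q$ has offsets $q+\delta_1,\dots,q+\delta_L$, where the $\delta_i$ are random vectors of length $r$, independent of $H$. The parameters used in \cite{BGS}, following \cite{P}, satisfy
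\begin{equation}
\label{eq:params}
k\ge\frac{\log n}{\log(1/p_2)},\qquad L\le n^{O(1)}.
\end{equation}
Specifically, $L=O(n^{2/c})$. In asymptotic statements $c$ and $W$ are constants, and \emph{with high probability} means with probability $1-n^{-\Omega(1)}$. We need \eqref{eq:params} only to turn explicit bounds into asymptotic ones.

\section{Distributed LSH}
\label{sec:dist}

We work in the model of \cite{BGS}. There is one hash table, data travels as (Key, Value) pairs, and each Key names a machine.

\subsection{Layered LSH}

Fix $D>0$. Draw a standard Gaussian vector $\alpha\in\R^k$ and a uniform $\beta\in[0,D]$, independently of each other, of $H$ and of the offsets. Define
\[
G(y)=\Bigl\lfloor\frac{\alpha\cdot y+\beta}{D}\Bigr\rfloor,\qquad GH(v)=G(H(v)).
\]
Thus $GH(v)$ records which bin of width $D$ contains the number $\alpha\cdot H(v)$. A data point $p$ is stored on machine $GH(p)$. A query $q$ is sent once to each distinct machine among $GH(q+\delta_1),\dots,GH(q+\delta_L)$. Each recipient recomputes the offsets and searches those of their buckets that it holds.

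\subsection{Analysis}
\label{sec:analysis}

We need only the following properties of the Gaussian distribution.

\begin{fact}
\label{fact:gauss}
Let $\gamma\sim\mathcal{N}(0,1)$. If $\theta$ is a standard Gaussian vector and $y$ is fixed, then $\theta\cdot y$ has the law of $\|y\|\gamma$. Moreover, for every real $x$,
\[
\E\,e^{x\gamma}=e^{x^2/2},\qquad \E\,e^{\gamma^2/4}=\sqrt2,\qquad \Pr\bigl[|\gamma|<|x|\bigr]\le|x|.
\]
\end{fact}

The first assertion is rotation invariance. The three formulas follow, in order, from completing the square, from $\int_\R e^{-y^2/4}\,dy=\sqrt{4\pi}$, and from the density being below $1/2$.

For two fixed distinct points $u,v\in\R^d$, put
\[
\sigma=\frac{\|u-v\|}{W},\qquad z_t=H_t(u)-H_t(v),\qquad
X=\alpha\cdot H(u)-\alpha\cdot H(v)=\sum_{t=1}^k\alpha_tz_t .
\]
The variables $\alpha_1,\dots,\alpha_k,z_1,\dots,z_k$ are independent. Each $\gamma_t=a_t\cdot(u-v)/\|u-v\|$ is $\mathcal{N}(0,1)$, and
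\begin{equation}
\label{eq:round}
|z_t-\sigma\gamma_t|<1,
\end{equation}
because $z_t-\sigma\gamma_t$ is a difference of two fractional parts.

We show first that $|X|$ is rarely large for close points, then that it is rarely small for distant points, and finally we choose $D$. The network cost is measured as in \cite{BGS}.

\begin{defn}
The number of machines contacted by the query $q$ is
\[
f_q=\bigl|\{GH(q+\delta_i):1\le i\le L\}\bigr|.
\]
\end{defn}

\begin{thm}
\label{thm:net}
Let $\tau=\sqrt{1+(r/W)^2}$. For every query $q$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
f_q\le 2+\frac{2\tau}{D}\Bigl(k+\log_2\frac{2L}{\eta}\Bigr).
\]
In particular, under \eqref{eq:params}, $f_q\le 2+O(k/D)$ with probability at least $1-n^{-A}$, for any constant $A>0$.
\end{thm}

\begin{proof}
Condition on the offsets, and take $u=q+\delta_i$ and $v=q$, so that $\tau^2=1+\sigma^2$. By \eqref{eq:round},
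\[
z_t^2\le(1+\sigma|\gamma_t|)^2\le\tau^2(1+\gamma_t^2),
\]
where the last two expressions differ by $(\sigma-|\gamma_t|)^2$. Averaging over $\alpha_t$ first, and using $(\ln2)^2<1/2$, we get
\begin{equation}
\label{eq:one}
\E\,2^{\pm\alpha_tz_t/\tau}
=\E\,e^{(\ln2)^2z_t^2/(2\tau^2)}
\le\E\,e^{(1+\gamma_t^2)/4}
=e^{1/4}\sqrt2<2 .
\end{equation}
By independence, $\E\,2^{\pm X/\tau}\le2^k$. For $T=\tau(k+\log_2(2L/\eta))$, Markov's inequality gives
\[
\Pr\bigl[|X|>T\bigr]\le2\cdot2^{k-T/\tau}=\eta/L .
\]
So with probability at least $1-\eta$, all $L$ numbers $\alpha\cdot H(q+\delta_i)$ lie within $T$ of $\alpha\cdot H(q)$. An interval of length $2T$ meets at most $2+2T/D$ bins, which is the stated bound. Under \eqref{eq:params}, the choice $\eta=n^{-A}$ has $\log_2(2L/\eta)=O(\log n)=O(k)$.
\end{proof}

\begin{rem}
The bound stays $2+O(k/D)$ for any polynomial number of offsets. This is the sense in which the network cost is independent of the search quality \cite[Remark 9]{BGS}. The original proof also requires $L$ to be polynomial in $n$, in its union bound over pairs of offsets.
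\end{rem}

We turn to the load balance.

\begin{thm}
\label{thm:load}
For $\xi\in(0,1)$, let
\[
\lambda_\xi=16W\Bigl(1+\frac{2D}{\xi\sqrt{k}}\Bigr).
\]
Any two points with $\|u-v\|\ge\lambda_\xi$ satisfy
\[
\Pr[GH(u)=GH(v)]\le\xi+2^{-k}.
\]
In particular, $\lambda_\xi/W=O(1+D/\sqrt{k})$ for constant $\xi$, and $2^{-k}=n^{-\Omega(1)}$ under \eqref{eq:params}.
\end{thm}

\begin{proof}
Put $m=2D/(\xi\sqrt{k})$, so that $\sigma\ge16(m+1)$. Call a coordinate $t$ \emph{small} if $|z_t|<m$. By \eqref{eq:round} this forces $|\gamma_t|<1/16$, which has probability at most $1/16$. The coordinates are independent and have $2^k$ subsets, so the probability that at least half of them are small is at most $2^k\cdot16^{-k/2}=2^{-k}$. Now fix any $H$ for which fewer than half are small. Over the choice of $\alpha$, the gap $X$ is a centered Gaussian with variance
\[
\sum_t z_t^2\ge m^2k/2\ge(D/\xi)^2 .
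\]
Sharing a bin requires $|X|<D$, and by Fact \ref{fact:gauss} this has probability at most $\xi$.
\end{proof}

The threshold in Theorem \ref{thm:load} remains $O(W)$ as long as $D=O(\sqrt{k})$. Taking $D$ of this order gives the combined guarantee, which is derived in \cite{BGS} for $k=\Theta(\log n)$.

\begin{corol}
\label{cor:both}
Assume \eqref{eq:params}, with $k=\Theta(\log n)$ and $D=\Theta(\sqrt{k})$. Each query $q$ has $f_q=O(\sqrt{\log n})$ with high probability. For each constant $\xi\in(0,1)$ there is a constant $C$ such that two points at distance at least $CW$ go to different machines with probability at least $1-\xi-n^{-\Omega(1)}$.
\end{corol}

\begin{proof}
Substitute $k/D=\Theta(\sqrt{\log n})$ in Theorem \ref{thm:net} and $D/\sqrt{k}=\Theta(1)$ in Theorem \ref{thm:load}.
\end{proof}

This completes the proof of the guarantees listed in Section \ref{sec:background}. The next remark is an extension.

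\begin{rem}
\label{rem:largek}
The corollary needs no upper bound on $k$. For $0<s\le1$, the computation \eqref{eq:one} and the concavity of $x\mapsto x^{s^2}$ give
\[
\E\,2^{\pm s\alpha_tz_t/\tau}\le\E\Bigl[\bigl(e^{(1+\gamma_t^2)/4}\bigr)^{s^2}\Bigr]\le2^{s^2}.
\]
Hence $\Pr[|X|>T]\le2\cdot2^{s^2k-sT/\tau}$ for every $T>0$. Let $\ell=\log_2(2L/\eta)$. If $k\ge\ell$, the choices $s=\sqrt{\ell/k}$ and $T=2\tau\sqrt{k\ell}$ make this bound $\eta/L$. Counting bins as before, with probability at least $1-\eta$,
\[
f_q\le2+\frac{4\tau\sqrt{k\ell}}{D}.
\]
For $\eta=n^{-A}$ and $D=\Theta(\sqrt{k})$ this is $O(\sqrt{\log n})$. If instead $k<\ell$, then $k=\Theta(\log n)$ and the corollary applies as stated.
\end{rem}

\section{Comparison with the Original Proof}
\label{sec:compare}

\noindent\textbf{Network Cost:} The proof in \cite{BGS} bounds $|X|$ by $\|\alpha\|\,\|H(u)-H(v)\|$ for every pair of offsets. It compares the second factor with the distance between the unrounded projections (their Lemma 4), and applies $\chi^2$ concentration (their Fact 5, quoted without proof) to that distance. It then applies $\chi^2$ concentration again to $\|\alpha\|$. The scalar estimate \eqref{eq:one} replaces this whole chain, because it averages over both layers at once.

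It also keeps the cancellation among the terms $\alpha_tz_t$, which the product of norms discards. For a fixed pair of points that product grows linearly in $k$, by the law of large numbers. The original route therefore cannot give the $\sqrt{k\ell}$ bound of Remark \ref{rem:largek}.

\medskip
\noindent\textbf{Load Balance:} The proof in \cite{BGS} uses their Lemma 4 again, together with the lower tail of the $\chi^2$ distribution. It then expresses the collision probability of $G$ through the error function (their Lemma 10), and defines the threshold by inverting that expression. Here a count of subsets replaces the first step, and the bound on the Gaussian density replaces the second. The two thresholds have the same order in $\xi$ as $\xi\to0$.

\medskip
\noindent\textbf{Shared Steps:} We keep from \cite{BGS} the use of Gaussian stability, the fact that rounding errors are below $1$, a union bound over offsets, and the bound on $f_q$ by the spread of the offsets along the line. We also follow them in conditioning on the first layer for the load balance. Our numerical constants are not optimized, and are not always smaller than those inside their proofs. Their theorem statements leave the constants unspecified.

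\section{Related Work}
\label{sec:related}

LSH is due to Indyk and Motwani \cite{IM}, the hash family used in both layers to Datar et al.\ \cite{DIIM}, and the use of offsets to Panigrahy \cite{P}. Haghani et al.\ \cite{HMA} earlier used locality preserving maps to place LSH buckets on peers. The scheme analyzed here and its guarantees are those of Bahmani et al.\ \cite{BGS}, whose proof is the closest earlier work and the only earlier proof we know of. Kraus et al.\ \cite{KCKO} later studied a version for cosine similarity, where it is equivalent to basic LSH. Their analysis does not cover the Euclidean theorems above.

The probabilistic tools we use are standard. Theorem \ref{thm:net} is an instance of the exponential moment method of Bernstein and Chernoff \cite{C}. Integrating out one Gaussian factor of a product, as in \eqref{eq:one}, is a familiar step in bounds for Gaussian chaos \cite[Chapter 6]{V}. The passage from one coordinate to many in Theorem \ref{thm:load} is an elementary case of tensorization for small ball probabilities. A general form appears in Rudelson and Vershynin \cite[Lemma 2.2]{RV}.

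Jacques \cite{J} proved a quantized Johnson--Lindenstrauss lemma for the first layer $H$. An appendix there, credited to an anonymous reviewer, treats the differences of rounded projections as sub-Gaussian variables, and our bound on $z_t^2$ is an observation of the same kind. That work studies the distortion of one layer and does not consider a second. Our contribution is to apply these tools directly to the composition of the two layers. None of the results mentioned in this section is assumed in our proofs.

\section{Conclusions}
\label{sec:conc}

The network cost and load balance of Layered LSH both follow from writing the gap between two hashed points as a sum of independent terms. One exponential moment bounds the gap from above, and a count of small coordinates bounds it from below. This proves the theorems of Bahmani, Goel and Shinde with explicit constants, and extends their $O(\sqrt{\log n})$ bound to every admissible $k$.

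\end{document}
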